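# Doubly Robust Policy Learning in Polynomial Time: Bias and Variance Add Up over Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bias and variance of the doubly robust estimator are usually computed for one policy at a time. This suffices for a learner that can search a policy class exhaustively. We ask what takes their place when the learner must run in polynomial time, and answer the question for linear rewards with bounded $\ell_1$ norm, assuming the planted clique conjecture. Both quantities must then be summed over all $k$ actions.

For every profile of logging probabilities and reward-model errors, we give matching conditions, up to factors $k^{o(1)}$ and a term for sampling the contexts, for learning to be possible with and without the time constraint. Under uniform logging and a reward model of squared error $k^{-\lambda}$, $0\le\lambda<1$, unrestricted learning takes $k^{2+o(1)}$ records and polynomial-time learning takes $k^{3-\lambda+o(1)}$. Regression on doubly robust imputations attains the latter. We also construct logs in which every policy searched has vanishing bias and exhaustive search succeeds, but no efficient learner succeeds with any polynomial amount of data.

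## 1. Introduction

Dudík, Langford and Li (2011) learn a policy from contextual bandit logs in two steps. They fill in each unobserved reward with its *doubly robust* (DR) estimate, and pass the completed data to a practical learning algorithm. Their theorems give the bias and variance of the estimated value of a single policy. For learning, they rely on the expectation that improved evaluation will carry over.

Their experiments hint that more is involved. On the optdigits data, DR and inverse propensity scoring (IPS) evaluate a trained classifier with the same root mean squared error, $0.023$. Yet direct loss minimization reaches test error $0.09$ from the DR imputations and $0.64$ from the IPS imputations.

A policy reads one coordinate of each imputed reward vector, whereas practical learners process all $k$ coordinates. The noise and bias of actions that a good policy never takes can therefore affect them. We ask whether this is avoidable: *can an efficient learner be made to pay only for the bias and variance along a policy?*

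Assuming the planted clique conjecture, it cannot, even when expected rewards are exactly linear. Section 3 shows that small bias for every policy in a class does not suffice, and that the sufficient condition on the sum of squared biases is tight up to $k^{o(1)}$. Section 4 shows that the sample size needed in polynomial time is determined by the sum of the standard errors of the $k$ constant policies. Over a wide range of accuracies, a better reward model leaves the statistical exponent unchanged and lowers the computational one. The lower bounds apply to learners that see the raw log and output arbitrary policies.

### 1.1. Prior Work

Regret bounds for maximizing a DR estimate are given by Athey and Wager (2021) and Zhou et al. (2023). Wang et al. (2024) give algorithms that are efficient relative to a classification oracle. These results take optimization over policies as given. The alternative is to fit the rewards and act greedily. Beygelzimer and Langford (2009) and Qian and Murphy (2011) bound its regret by the regression error, losing a factor $\sqrt k$. The former show that this loss is inherent to that reduction, which leaves open whether another efficient method does better.

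The closest hardness result is that of Diakonikolas et al. (2023). They show a quadratic gap in the accuracy parameter for one halfspace under random label noise, against statistical queries and low-degree tests. Like ours, their instances hide a small region with unusual labels. Diakonikolas et al. (2025) prove statistical query hardness for noisy multiclass classification, using a tensor lifting of features that we also use. Zhang et al. (2014) prove a gap in sparse regression for estimators required to be sparse, and Daniely et al. (2013) prove one for agnostic halfspaces. Brukhim et al. (2025) prove hardness of interactive bandit learning for a specially constructed class. Using planted clique to obtain sample-size gaps follows Berthet and Rigollet (2013). We know of no earlier matching bounds for polynomial-time policy learning in terms of the logging policy and the reward model.

Our upper bounds use familiar tools: regression on DR pseudo-outcomes (Rubin and van der Laan, 2007; Kennedy, 2023), reliance on the model for rarely logged actions (Wang et al., 2017), the slow rate for $\ell_1$-constrained least squares (Greenshtein and Ritov, 2004), and Maurey's sparsification. The main contribution is the lower bounds.

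## 2. Problem Definition and Approach

Let $\mathcal A=\{1,\dots,k\}$. The log consists of $n$ independent records $(x,a,r_a)$, where $(x,\vec r)\sim D$, $\vec r\in[0,1]^k$, and $a\sim p(\cdot\mid x)$ is independent of $\vec r$ given $x$. Policies act on features $\phi=\phi(x)\in[-1,1]^d$. We assume
$$f_a(\phi):=\mathbf E[r_a\mid\phi]=\theta^*_a\cdot\phi,\qquad \|\theta_a^*\|_1\le1 .$$
The regret of a policy is $\mathrm{Reg}(\pi)=\mathbf E[\max_a f_a(\phi)-f_{\pi(\phi)}(\phi)]$.

The learner is given fixed models $\hat\varrho_a(x)\in[0,1]$ and $\hat p(a\mid x)$, which may use all of $x$. Following Dudík et al., write
$$\Delta(a,x)=\hat\varrho_a(x)-\mathbf E[r_a\mid x],\qquad \delta(a,x)=1-p(a\mid x)/\hat p(a\mid x).$$
We assume $|\delta|\le1$. A *profile* is a list of numbers $w_a,v_a\in(0,1]$ with $\sum_a w_a\le1$. A problem has this profile if
$$\hat p(a\mid x)\ge w_a,\qquad \mathbf E(r_a-\hat\varrho_a(x))^2\le v_a .$$
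The profile is known to the learner.

Asymptotic statements refer to $k\to\infty$, with $n$, $d$, $1/w_a$ and $1/v_a$ bounded by a polynomial in $k$. A learner is *efficient* if it, and the policy it returns, can be computed by randomized circuits of polynomial size. Our lower bounds hold even if the learner also knows the distribution of $x$.

Let $G(N,q)$ be the random graph in which each of $N$ vertices joins a clique independently with probability $q$, and every other pair is an edge independently with probability $1/2$.

**Planted clique conjecture (PC).** *For every $\gamma>0$ and every sequence $q_N\le N^{-1/2-\gamma}$, randomized circuits of polynomial size distinguish $G(N,q_N)$ from $G(N,0)$ with advantage $o(1)$.*

This follows from the version with a fixed clique size by conditioning on that size.

### 2.1. Existing Approaches

The DR imputation for action $a$ is $\hat r_a=\hat\varrho_a(x)+c_a$, where
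$$c_a=\frac{(r_a-\hat\varrho_a(x))\,\mathbf I(a\text{ was logged})}{\hat p(a\mid x)} .$$
Conditioning on $x$ and using $p\le2\hat p$ gives
$$\mathbf E[\hat r_a\mid\phi]=f_a+\beta_a,\qquad \beta_a(\phi):=\mathbf E[\Delta(a,x)\delta(a,x)\mid\phi],\qquad \mathbf E c_a^2\le 2v_a/w_a. \tag{1}$$
On the set $\mathcal A_0=\{a:nw_av_a\le1\}$ we drop the correction. Thus we put $\tilde r_a=\hat\varrho_a(x)$ for $a\in\mathcal A_0$, and $\tilde r_a=\hat r_a$ otherwise.

Two quantities will govern the sample size:
$$\Psi_{\rm stat}=\sum_a\min\Big\{v_a,\ \frac1{nw_a}\Big\},\qquad 
\Psi_{\rm poly}=\sum_a\min\Big\{v_a,\ \sqrt{\frac{v_a}{nw_a}}\Big\}.$$
When $p=\hat p=w_a$ and $v_a$ is the exact squared error, $v_a/w_a$ is within $1$ of the sum of the reward-noise and importance-weighting terms in the variance formula of Dudík et al., for the policy that always plays $a$. So $\Psi_{\rm poly}$ adds up the corresponding standard errors, each capped by the squared error of the model.

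The first approach is *regression*. For each $a$, fit $\tilde r_a$ by least squares over $\{\|\theta\|_1\le1\}$, and then act greedily. This takes polynomial time. Let $B=\sum_a\mathbf E\beta_a^2$. Appendix A proves the following.

**Theorem 1.** *Regression satisfies*
$$(\mathbf E\,\mathrm{Reg})^2=O\Big(B+\sqrt{\ln 2d}\,\big(\Psi_{\rm poly}+k/\sqrt n\big)\Big).$$

The second approach is *policy search*. Let $t=\lceil\ln^6k\rceil$, and let $\Theta$ be the set of averages of $t$ vectors from $\{0,\pm e_1,\dots,\pm e_d\}$. Let $\Pi$ consist of the policies $\arg\max_{a\in G}\theta_a\cdot\phi$ with $\emptyset\ne G\subseteq\mathcal A$ and $\theta_a\in\Theta$, with ties broken by index. Put
$$b=\max_{\pi\in\Pi}\mathbf E|\beta_{\pi(\phi)}(\phi)|.$$
This bounds the bias of the DR value estimate of every policy in $\Pi$. Appendix B describes an exhaustive search with the following guarantee.

**Theorem 2.** *Policy search satisfies*
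$$(\mathbf E\,\mathrm{Reg})^2=O\Big(\ln^2(2n)\Big[b+\sqrt{\ln(2k)/t}+\sqrt{t\ln(2d)\,(\Psi_{\rm stat}+k/n)}\Big]\Big).$$
*In particular, its regret vanishes if $b+\Psi_{\rm stat}+k/n\le k^{-\Omega(1)}$.*

We will show that the differences between these two theorems are forced by computation.

### 2.2. Planted Actions

Both computational lower bounds use one random construction. Each context has a list of *candidate* actions. About one of them is *planted*, meaning that it is better than the rest, and the features reveal which one only through a hidden biclique.

Let $\tau$ be a fixed positive power of $k$. Take a set $\mathcal A'$ of $K$ actions and a number $v\le1$ such that $s:=Kv\ge\tau^4$. Define
$$L=\lceil Ks/\tau^2\rceil,\qquad M=\lceil2vL\rceil,\qquad q=\sqrt\tau/s .$$
Then
$$L/K\ge\tau^2,\qquad Mq\ge2\tau^{5/2},\qquad Mq^2=(2+o(1))/\tau. \tag{2}$$
Draw the following, independently across $\ell\in[L]$ and $a\in\mathcal A'$.

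- A candidate bit $h_{\ell a}\sim\mathrm{Ber}(v)$. Write $H_a=\{\ell:h_{\ell a}=1\}$.
- A planted bit $z_{\ell a}$, equal to $h_{\ell a}$ times an independent $\mathrm{Ber}(1/s)$. Thus $z_{\ell a}\sim\mathrm{Ber}(1/K)$.
- A set $T_a\subseteq[M]$, containing each element independently with probability $q$.
- A row $u_{\ell a}\in\{\pm1\}^M$. It is uniform, except that its coordinates in $T_a$ are $+1$ when $z_{\ell a}=1$.

For an even constant $m$, define
$$\phi(\ell)=\big(1,(u_{\ell a}^{\otimes m})_{a\in\mathcal A'}\big),\qquad 
\zeta_{\ell a}=\Big(\frac1{|T_a|}\sum_{i\in T_a}u_{\ell a,i}\Big)^m\in[0,1].$$
Set $\zeta_{\ell a}=0$ if $T_a$ is empty, and set $h=z=\zeta=0$ outside $\mathcal A'$.

The index $\ell$ will be uniform, and the expected rewards will be
$$f_a=\tfrac12+\tfrac18\zeta_{\ell a}.$$
Since $\zeta_{\ell a}$ is an average of coordinates of $u_{\ell a}^{\otimes m}$, these are exactly linear in $\phi$, with $\|\theta^*_a\|_1\le5/8$. The dimension $d=1+KM^m$ is polynomial in $k$.

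Call a draw *typical* if:

1. $|H_a|\le M$ and $|T_a|\ge\tau^2$ for all $a\in\mathcal A'$;
2. $|\zeta_{\ell a}-z_{\ell a}|\le\tau^{-m/2}$ for all $\ell,a$;
3. at least $3L/5$ indices have a planted action.

A draw is typical with probability $1-o(1)$. The first and third properties follow from Chernoff bounds, since $1-(1-1/K)^K\ge1-1/e>3/5$. For the second, planted rows have $\zeta=1$. When $|T_a|\ge\tau^2$, an unplanted row has average over $T_a$ exceeding $\tau^{-1/2}$ in absolute value with probability at most $2e^{-\tau/2}$, and a union bound applies.

Let $\mathrm{hit}(\pi)=L^{-1}\sum_\ell z_{\ell,\pi(\ell)}$. For a typical draw, every table $\pi:[L]\to\mathcal A$ satisfies
$$\mathrm{Reg}(\pi)\ge\tfrac18\big(\tfrac35-\mathrm{hit}(\pi)-\tau^{-m/2}\big). \tag{3}$$

**Lemma 1.** *Assume PC. Let $W$ be a random variable that includes $h$ and is independent of $(T,u)$ given $(h,z)$. Suppose that:*

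*(i) $W$ can be sampled efficiently;*

*(ii) given $W$, the bits $z_{\ell a}$ are independent, with efficiently computable means $q_{\ell a}$;*

*(iii) $\max_{\ell,a} q_{\ell a}\le q$ with probability $1-o(1)$.*

*Then every efficient map from $(W,u)$ to a table $\pi$ has $\mathbf E\,\mathrm{hit}(\pi)=o(1)$.*

*Proof.* Suppose that $\mathbf E\,\mathrm{hit}(\pi)\ge c>0$ for infinitely many $k$. Choose $j\in\mathcal A'$ uniformly, and put
$$\mu=L/K,\qquad Z=\{\ell:z_{\ell j}=1\},\qquad Q=\{\ell\in H_j:\pi(\ell)=j\}.$$
The variable $X=|Q\cap Z|/\mu$ has $\mathbf EX\ge c$ and $\mathbf EX^2\le\mathbf E|Z|^2/\mu^2\le2$. The Paley–Zygmund inequality gives $\Pr(X\ge c/2)\ge c^2/8$. Also $\mathbf E|Q|\le\mu$, so $\Pr(|Q|>16\mu/c^2)\le c^2/16$. Since $\mu\ge\tau^2$, for large $k$ we obtain
$$\Pr\big(|Q\cap Z|>\sqrt{|Q|}\,\ln k\big)\ge c^2/16. \tag{4}$$

Now take a graph on $N=3M$ vertices with $\pm1$ adjacency matrix $Y$. Split its vertices into sets $V_1,V_2,V_3$ of size $M$, identify $V_2$ with $[M]$, and run this test.

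1. Draw $W$ and $j$. Reject if $|H_j|>M$ or $\max q_{\ell a}>q$. For each $a\ne j$, draw the bits $z_{\ell a}$ from their law given $W$, and then draw $T_a$ and the rows $u_{\ell a}$.
2. Assign distinct vertices $i(\ell)\in V_1$ to the indices $\ell\in H_j$. Independently with probability $q_{\ell j}/q$, copy into $u_{\ell j}$ the row of $i(\ell)$ restricted to $V_2$. Draw all remaining rows $u_{\ell j}$ uniformly.
3. Compute $\pi$ and $Q$. Accept if some $y\in V_3$ has $\sum_{\ell\in Q}Y_{i(\ell),y}>\sqrt{|Q|}\,\ln k$.

Under $G(N,0)$, the edges to $V_3$ are independent of $Q$. Hoeffding's inequality bounds the acceptance probability by $Me^{-(\ln k)^2/2}=o(1)$.

Under $G(N,q)$, let $T_j$ be the part of the clique in $V_2$. Set $z_{\ell j}=1$ exactly when row $\ell$ was copied and $i(\ell)$ is in the clique. Given $W$, these bits are independent with means $q_{\ell j}$, and they are independent of $T_j$. Given the bits and $T_j$, the rows have the prescribed law. Hence the test simulates $(W,z,u)$ exactly, apart from the rejection in step 1, which has probability $o(1)$.

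With probability $1-o(1)$, the clique has a vertex $y\in V_3$. For the first such vertex, the terms of the sum that come from clique vertices equal $+1$, and there are at least $|Q\cap Z|$ of them. The other terms are independent signs that were not used to compute $Q$, so their sum is nonnegative with probability at least $1/2$. By (4), the test accepts with probability at least $c^2/32-o(1)$.

Finally, $\tau^6\le N\le k^2$ for large $k$. The test therefore has size polynomial in $N$, and (2) gives $q\le N^{-1/2-\gamma}$ for a constant $\gamma>0$. Rounding sampling probabilities to polynomially many bits changes the advantage by $o(1)$. Passing to a subsequence with distinct values of $N$ contradicts PC. ∎

## 3. Bias Analysis

We first use an inaccurate propensity model to make every candidate look as good as a planted action. The false candidates are random, so no policy in $\Pi$ chooses them often. They nevertheless conceal the planted actions from efficient learners.

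Fix $\alpha\in(0,1)$. Use the construction with
$$K=\lfloor k/2\rfloor,\qquad s=k^\alpha,\qquad v=s/K,\qquad \tau=s^{1/4},$$
and choose $m$ so that $\tau^{-m/2}\le1/k$. Give each $a\in\mathcal A'$ a distinct twin $a'\notin\mathcal A'$.

The context is $x=(\ell,\xi)$, where $\xi$ is independent of $\ell$ and uniform on $\{0,1\}^k$. Its features are $\phi(\ell)$. Let $U:\{0,1\}^k\to\{\pm1\}$ be a uniformly random balanced function, drawn once as part of the problem. For $a\in\mathcal A'$, put $e_a=(h_{\ell a}-\zeta_{\ell a})/2$ and
$$r_a\sim\mathrm{Ber}\Big(\frac12+\frac{U(\xi)}4+\frac{\zeta_{\ell a}}8\Big),\qquad 
p(a\mid x)=\frac{1+U(\xi)e_a}k,\qquad p(a'\mid x)=\frac{1-U(\xi)e_a}k .$$
Actions outside $\mathcal A'$ have reward $1/2$, and a leftover action has probability $1/k$. The models are $\hat\varrho\equiv1/2$ and $\hat p\equiv1/k$. Since $U$ is balanced, $f_a$ is as in Section 2.2. Also $|\delta|\le1/2$.

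For $a\in\mathcal A'$ we have $\Delta=-U/4-\zeta_{\ell a}/8$ and $\delta=-Ue_a$. For other actions $\Delta=0$. Therefore
$$\mathbf E[\Delta\delta\mid\ell]=(h_{\ell a}-\zeta_{\ell a})/8 .$$
For a typical draw, this is at most $(h_{\ell a}-z_{\ell a}+1/k)/8$ in absolute value. Jensen's inequality gives $B\le(KM/L+1)/32\le k^\alpha$.

To bound $b$, condition on $(z,T,u)$. This fixes the action that each $\pi\in\Pi$ takes at each index. The bits $h_{\ell a}-z_{\ell a}$ remain independent, with means at most $v$. Moreover,
$$\ln|\Pi|\le k\big(1+t\ln(2d+1)\big)=k^{1+o(1)},\qquad L\ge K\tau^2.$$
By Hoeffding's inequality and a union bound, with probability $1-o(1)$,
$$b\le v+\frac1k+\sqrt{\frac{\ln(k|\Pi|)}{L}}=k^{-\Omega(1)}. \tag{5}$$

It remains to see what the log reveals. The $n$ pairs $(\xi,U(\xi))$ are within total variation $O(n^22^{-k})$ of independent uniform pairs. Indeed, this bounds both the probability of a repeated $\xi$ and the effect of sampling signs without replacement. With independent signs, the logged action is uniform given $(\ell,\xi)$, and for $a\in\mathcal A'$,
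$$\Pr(r_a=1\mid\ell,\xi,\ a\text{ logged})=\frac12+\frac{\zeta_{\ell a}}8+\frac{e_a}4=\frac12+\frac{h_{\ell a}}8 .$$

Let $W$ consist of $h$ and this idealized log. Given $h$, the log is independent of $(z,T,u)$, so Lemma 1 applies with $q_{\ell a}=h_{\ell a}/s$. The learner's input is efficiently computable from $(W,u)$. Hence every efficient learner has $\mathbf E\,\mathrm{hit}=o(1)$ on the idealized log, and therefore on the real one. Averaging (3) over the typical draws that satisfy (5), and using $3/40>1/14$, we obtain:

**Theorem 3.** *Assume PC and fix $\alpha\in(0,1)$. There is a family of problems, with $d$ polynomial in $k$, such that*
$$\hat p\equiv1/k,\qquad|\delta|\le1/2,\qquad B\le k^\alpha,\qquad b\le k^{-\Omega(1)},$$
*and the following holds. For every polynomial sample size, every efficient learner and all large $k$, some problem in the family gives the learner expected regret at least $1/14$.*

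By comparison, Theorem 2 shows that policy search has vanishing regret on this whole family with $\lceil k^{2+\alpha}\rceil$ records. Theorem 1 shows that an efficient learner succeeds with polynomially many records whenever $B=o(1)$. That condition cannot be relaxed to $B\le k^\alpha$, even if every policy in $\Pi$ is also promised a polynomially small bias.

## 4. Variance Analysis

We now take $\hat p=p$, so that $B=b=0$, and fix an arbitrary profile.

Suppose that $\Psi_{\rm poly}\ge k^\alpha$ or $\Psi_{\rm stat}\ge k^\alpha$. Set action $k$ aside, which removes at most $1$ from either sum. Sort the other actions into $O(\ln^2k)$ classes on which $w_a$ and $v_a$ each vary by a factor of at most $2$. For large $k$, some class $\mathcal A'$ of $K$ actions, with $w=\max_{\mathcal A'}w_a$ and $v=\min_{\mathcal A'}v_a$, satisfies respectively
$$K\min\big\{v,\sqrt{v/(nw)}\big\}\ge k^{\alpha/2} \tag{6}$$
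or
$$K\min\{v,1/(nw)\}\ge k^{\alpha/2}. \tag{7}$$
In both cases, the logger plays each $a<k$ with probability $w_a$ and plays action $k$ otherwise. The reward model is $\hat\varrho\equiv1/2$, and actions outside $\mathcal A'$ have reward $1/2$.

**Efficient learners.** Assume (6), and use the construction with $\tau=k^{\alpha/8}$. Then $s=Kv\ge\tau^4$ and $nw\le Ks/\tau^8$, so
$$nw/L\le\tau^{-6}.$$
Choose $m$ so that $\tau^{-m/2}\le1/(nk)$. The context is $x=\ell$, and for $a\in\mathcal A'$ the reward is
$$r_a\sim\begin{cases}\mathrm{Ber}(\frac12+\frac18\zeta_{\ell a})&\text{if }h_{\ell a}=1,\\[2pt] \frac12+\frac18\mathrm{Ber}(\zeta_{\ell a})&\text{if }h_{\ell a}=0.\end{cases}$$
For a typical draw and large $k$, we have $\mathbf E(r_a-\frac12)^2\le M/(4L)+1/k\le v$. So the problem has the required profile.

Replace $\zeta$ by $z$ in the reward law. For a typical draw, this changes the law of the log by at most $1/k$ in total variation. Let $W$ consist of $h$ and the resulting idealized log. It can be sampled efficiently, and it is independent of $(T,u)$ given $(h,z)$.

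The likelihood of each record involves at most one bit $z_{\ell a}$, so the bits remain independent given $W$, and Bayes' rule computes their means. Each record at $(\ell,a)$ multiplies the odds of that bit by at most $5/4$. If there are $N_{\ell a}$ such records, then
$$q_{\ell a}\le\frac{(5/4)^{N_{\ell a}}}{s-1}.$$
We have $\Pr(N_{\ell a}\ge J)\le(nw/L)^J\le\tau^{-6J}$, and there are at most $k^3$ pairs. For a large enough constant $J$, all counts are below $J$ with probability $1-o(1)$. In that case $q_{\ell a}=O(1/s)\le q$.

Lemma 1 now gives $\mathbf E\,\mathrm{hit}=o(1)$. By (3), some typical problem forces expected regret at least $1/14$.

**Unrestricted learners.** Assume (7). Identify both the contexts and $\mathcal A'$ with $\mathbb Z_K$. Contexts are uniform, and the features are a constant together with the indicators of the contexts. Put $s=\lfloor Kv\rfloor$ and $H_a=\{a,\dots,a+s-1\}$, and choose $\ell_a\in H_a$ uniformly and independently.

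The reward of $a$ is $\mathrm{Ber}(5/8)$ at $\ell_a$, $\mathrm{Ber}(1/2)$ on the rest of $H_a$, and $1/2$ elsewhere. These problems satisfy the linear model and have the required profile. Each context equals some $\ell_a$ with probability $1-(1-1/s)^s\ge1-1/e$.

Let $\mathbf E_a$ refer to the experiment in which the reward of $a$ at $\ell_a$ is changed to $\mathrm{Ber}(1/2)$. It is within total variation $nw/K$ of the original, and it makes $\ell_a$ independent of the learned policy $\pi$. Thus
$$\Pr(\pi(\ell_a)=a)\le\frac{nw}K+\mathbf E_a\frac{|\pi^{-1}(a)\cap H_a|}s\le\frac{2nw}K+\frac{\mathbf E|\pi^{-1}(a)|}s .$$
Averaging over $a$, the policy chooses an action of mean $5/8$ on an expected fraction at most $2nw/K+1/s=o(1)$ of the contexts. Its average regret is at least $(1-1/e-o(1))/8>1/14$.

Combining these arguments with Theorems 1 and 2 gives the main result.

**Theorem 4.** *Fix $\alpha>0$ and any sequence of profiles and sample sizes. Consider worst-case expected regret over problems with these profiles and with $\hat p=p$.*

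*(a) If $\Psi_{\rm stat}+k/n\le k^{-\alpha}$, policy search has regret $o(1)$. If $\Psi_{\rm stat}\ge k^\alpha$, every learner has regret at least $1/14$ for large $k$, already with $d\le k$.*

*(b) If $\Psi_{\rm poly}+k/\sqrt n\le k^{-\alpha}$, regression has regret $o(1)$. If $\Psi_{\rm poly}\ge k^\alpha$ and PC holds, then for some polynomial $d$, every efficient learner has regret at least $1/14$ for large $k$.*

The terms $k/n$ and $k/\sqrt n$ account for sampling the contexts, and they play no role once $n\ge k^{2+\Omega(1)}$.

For uniform logging and $v_a=k^{-\lambda}$, we have
$$\Psi_{\rm stat}=\min\{k^{1-\lambda},\,k^2/n\},\qquad\Psi_{\rm poly}=\min\Big\{k^{1-\lambda},\,\sqrt{k^{3-\lambda}/n}\Big\}.$$

**Corollary 1.** *Let $w_a=1/k$ and $v_a=k^{-\lambda}$ with $0\le\lambda<1$. The critical exponent of $k$ in the sample size needed for vanishing regret is $2$ for unrestricted learners. Under PC, it is $3-\lambda$ for efficient learners, and regression on DR imputations attains it.*

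With no guarantee on the reward model ($\lambda=0$), efficiency costs a factor of $k$ in data. Improving the model removes this factor gradually, while the statistical exponent stays at $2$.

## 5. Conclusions

For polynomial-time learning of linear rewards, the bias and variance of DR matter through their sums over all actions. Under PC, no efficient method improves on the worst-case sample-size exponent of regression on DR imputations, although exhaustive search can be better by a factor of $k$.

This suggests a reading of the experiment in Section 1. In classification, IPS on losses is DR with the reward model $\hat\varrho\equiv1$, whose squared errors sum to $k-1$. Even the model $\hat\varrho\equiv0$ has squared errors that sum to $1$. Evaluating one accurate classifier does not reveal this difference, but $\Psi_{\rm poly}$ does. Our theorems are worst-case statements and do not establish the cause on those data sets.

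We have located the threshold for vanishing regret, and the optimal rate of decay beyond it remains open. The hard problems in Theorem 4(b) may have more features than records. The tradeoff for a prescribed smaller dimension is also open.

## Appendix A. Regression

Write $\mathbf E_n$ for the sample average. For $J$ functions bounded in absolute value by a common envelope $F$, symmetrization and the sub-Gaussian maximal inequality give
$$\mathbf E\max_g|(\mathbf E_n-\mathbf E)g|\le2\sqrt{2\ln(2J)\,\mathbf EF^2/n}. \tag{8}$$

Let $\tilde\beta_a=\mathbf E[\tilde r_a\mid\phi]-f_a$. Outside $\mathcal A_0$ this equals $\beta_a$. On $\mathcal A_0$, Jensen's inequality gives $\mathbf E\tilde\beta_a^2\le v_a$.

Least squares minimizes $\mathbf E_ng_\theta$, where $g_\theta=(\theta\cdot\phi)^2-2\tilde r_a\,\theta\cdot\phi$. Up to an additive constant, $\mathbf Eg_\theta=\mathbf E(\theta\cdot\phi-f_a-\tilde\beta_a)^2$. Put
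$$D_a=\sup_{\|\theta\|_1\le1}|(\mathbf E_n-\mathbf E)g_\theta|.$$
Apply (8) to the families $\{\phi_i\phi_j\}$, $\{\hat\varrho_a\phi_i\}$ and $\{c_a\phi_i\}$. With (1), this yields
$$\mathbf ED_a=O\bigg(\sqrt{\frac{\ln2d}n}\Big(1+\mathbf I(a\notin\mathcal A_0)\sqrt{v_a/w_a}\Big)\bigg).$$
Comparing the fit $\hat f_a$ with $\theta_a^*$ gives $\|\hat f_a-f_a-\tilde\beta_a\|^2\le\|\tilde\beta_a\|^2+2D_a$, in the $L_2$ norm over $\phi$. Therefore
$$\|\hat f_a-f_a\|^2\le4\|\tilde\beta_a\|^2+4D_a .$$

When the greedy action differs from the best one, its loss is at most the sum of the absolute fitting errors of those two actions. Hence $\mathrm{Reg}^2\le2\sum_a\|\hat f_a-f_a\|^2$. Summing over $a$ and taking expectations proves Theorem 1. Solving each convex program only to accuracy $1/n$ adds $O(k/n)$. ∎

## Appendix B. Policy Search

Partition the actions into $\mathcal A_0$ and groups on which $w_a$ varies by a factor of at most $2$. Since $w_a>1/n$ outside $\mathcal A_0$, there are $O(\ln2n)$ groups.

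For a group $G$ and $\theta\in\Theta^G$, let $\pi_\theta=\arg\max_{a\in G}\theta_a\cdot\phi$. Let $F_\theta$ be this maximum, clipped to $[0,1]$. Choose $\hat\theta_G$ to maximize $\mathbf E_ng_\theta$, where now
$$g_\theta=2F_\theta\,\tilde r_{\pi_\theta}-F_\theta^2 .$$
At a new $\phi$, the learner selects the group with the largest $F_{\hat\theta_G}(\phi)$ and follows $\pi_{\hat\theta_G}$.

Write $f_G=\max_{a\in G}f_a$, and define
$$\Lambda_G(\theta)=\mathbf E\big[(f_G-F_\theta)^2+2F_\theta(f_G-f_{\pi_\theta})\big]=\mathbf E\big[(F_\theta-f_{\pi_\theta})^2+(f_G^2-f_{\pi_\theta}^2)\big].$$
Both expressions equal $\mathbf E[f_G^2-2F_\theta f_{\pi_\theta}+F_\theta^2]$, and each is a sum of two nonnegative terms.

Comparing the selected group with the group of the best action, the learner's loss at $\phi$ is at most
$$\sum_G\big(|f_G-F_{\hat\theta_G}|+|F_{\hat\theta_G}-f_{\pi_{\hat\theta_G}}|\big).$$
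Therefore
$$\mathrm{Reg}\le2\sum_G\sqrt{\Lambda_G(\hat\theta_G)}. \tag{9}$$

We bound $\Lambda_G(\hat\theta_G)$ in three steps.

*Approximation.* Each $\theta^*_a$ is the mean of a distribution on $\{0,\pm e_i\}$. Average $t$ independent draws to obtain $\theta'_a\in\Theta$, and let $\epsilon(\phi)=\max_a|\theta'_a\cdot\phi-f_a|$. By the sub-Gaussian maximal inequality, some such choice satisfies
$$\mathbf E\,\epsilon(\phi)\le\eta:=\sqrt{2\ln(2k)/t}.$$
Since $|f_G-F_{\theta'}|\le\min\{1,\epsilon\}$ and $f_G-f_{\pi_{\theta'}}\le2\epsilon$, we have $\Lambda_G(\theta')\le5\eta$.

*Bias.* Conditioning on $\phi$ gives
$$\mathbf Eg_\theta=\mathbf Ef_G^2-\Lambda_G(\theta)+2\mathbf E[F_\theta\tilde\beta_{\pi_\theta}].$$
For $G\ne\mathcal A_0$, the last expectation is at most $b$ in absolute value. For $G=\mathcal A_0$, it is at most $(\sum_{a\in\mathcal A_0}v_a)^{1/2}\le\sqrt{\Psi_{\rm stat}}$.

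*Sampling error.* Consider $J$ functions with variance at most $\sigma^2$ and $|g-\mathbf Eg|\le R$. Bernstein's maximal inequality (Boucheron et al., 2013, Chapter 2) states that
$$\mathbf E\max_g|(\mathbf E_n-\mathbf E)g|\le\sqrt{2\sigma^2\ln(2J)/n}+R\ln(2J)/(3n).$$
Here $\ln(2J)=O(|G|\,t\ln2d)$. For $G\ne\mathcal A_0$, put $w=\min_{a\in G}w_a$. Then $|c_{\pi_\theta}|\le1/w$ and $\mathbf Ec_{\pi_\theta}^2\le2/w$, so $\sigma^2$ and $R$ are $O(1/w)$. Also $|G|/(nw)\le2\Psi_{\rm stat}$. For $G=\mathcal A_0$, both $\sigma^2$ and $R$ are $O(1)$.

Put $X=t\ln(2d)(\Psi_{\rm stat}+k/n)$. Theorem 2 is trivial if $X>1$. Otherwise the expected maximal deviation is $O(\sqrt X)$ in every group. Comparing $\hat\theta_G$ with $\theta'$ then gives
$$\mathbf E\Lambda_G(\hat\theta_G)=O(\eta+b+\sqrt X).$$
Substituting into (9) and applying Jensen's inequality proves Theorem 2. ∎
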